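# SASS: Safe Array-Stratified Sampling and the Limits of Safe Linear Estimators for Shapley-like Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratified sampling for Shapley-like values aims at two guarantees: no bias, and a variance that never exceeds that of unstratified sampling. We ask how much variance can be removed under both. We study estimators of the centered value vector that are unbiased, linear in the utilities and blind to player labels. We call such an estimator *safe* if it meets the second guarantee up to an inverse polylogarithmic tolerance.

Let $n$ be the number of players and let the budget be polynomial. Consider a stratum whose coalition sizes stay $\operatorname{polylog} n$ away from $0$ and $n$, and which receives at most $n^s/\operatorname{polylog} n$ samples. We prove that, for *every* game on this stratum, a safe estimator removes only a vanishing fraction of the variance caused by interactions of order $2s-1$ or higher. We then give a safe estimator, SASS, which shows that these thresholds are sharp up to logarithmic factors for sizes proportional to $n$.

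For games whose low-order coefficients vary slowly with the coalition size, and under conditions on the allocation, the two results determine the minimum variance of a safe estimator up to a lower-order additive term. This covers the Shapley value at budgets $n^\beta$ with $1<\beta<2$, and the Banzhaf value at every non-integer $\beta>1$.

**Key Words:** Shapley-like value; stratified sampling; variance lower bound; orthogonal array

## 1 Introduction

The Shapley value, the Banzhaf value and the Beta Shapley values score a player by a weighted average of marginal contributions. They are standard tools in data valuation [7, 15, 25]. One utility evaluation may require training a model, so these values are estimated from samples, usually stratified by coalition size.

Pang et al. [23] observe that a small budget cannot fill all strata. They propose to let the number of strata grow with the budget, and they require that the result be unbiased and no worse than unstratified sampling. They leave open how the number of strata and the samples per stratum should be combined to reduce variance the most.

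Stratifying by size is only one option. One could also balance the sample on single players, on pairs or on triples, couple different sizes, or reweight by regression. This suggests a broader question.

*For a given game and budget, how much variance can any sampling design remove without risking a loss on some other game?*

We study this question for linear estimators that ignore player labels. On each coalition size, a game splits orthogonally into parts of order $0,1,2,\ldots$: the mean, the main effects, the pairwise interactions, and so on. Stratifying by size removes order $0$. We show that order $j$ stays out of reach until a stratum holds about $n^{\lceil j/2\rceil}$ samples.

*Example 1.1.* Let $x_i$ indicate whether player $i$ is in the coalition, and put $\Delta_l=x_{2l-1}-x_{2l}$. The four terms of
$$v=1+\Delta_1+\Delta_1\Delta_2+\Delta_1\Delta_2\Delta_3$$
have orders $0,1,2,3$. We estimate the Shapley value from $m=n^{\beta}$ samples, $1<\beta<2$, and give size $k$ a share proportional to $1/\sqrt{k(n-k)}$.

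In units of $\pi^2n/(128m)$, the four terms contribute variances tending to $128$, $32$, $12$ and $5$. Unstratified sampling therefore has variance $177$, and removing all stratum means leaves $49$. Theorem 5.5 shows that SASS reaches $5$ and that no safe estimator does better, even one built for this game. The limit is the same at $m=n^{1.01}$ and at $m=n^{1.99}$.

**Table 1.** What a safe estimator can do in a narrow stratum of sizes proportional to $n$. Budgets are up to polylogarithmic factors. The last column refers to components whose normalized coefficients are constant across the stratum.

| samples in the stratum | orders that cannot be reduced | orders that SASS removes |
|---|---|---|
| fewer than $n$ | $\ge 1$ | $0$ |
| between $n$ and $n^2$ | $\ge 3$ | $0,1,2$ |
| between $n^s$ and $n^{s+1}$ | $\ge 2s+1$ | $0,\ldots,2s$ near size $n/2$, and a constant fraction of each elsewhere |

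Our contributions are as follows.

- We prove a **game-by-game lower bound with leading constant one** for safe estimators (Theorem 4.1). It covers all interaction orders above the threshold, and all sizes except those within $\operatorname{polylog} n$ of $0$ or $n$. A version for odd orders allows a constant-factor loss on some games, as paired sampling incurs (Theorem 4.2).
- We design the safe estimator **SASS** (Theorem 5.3). Together with the lower bound, it identifies the **number of strata** that a budget supports. For sizes proportional to $n$, order $j$ can be reduced on about $m/n^{\lceil j/2\rceil}$ strata and on no more (Corollary 5.4).
- We find the **asymptotically minimum variance** among safe estimators, for slowly varying games and the budgets stated in the abstract (Theorem 5.5). A single estimator attains it for all these games.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the lower bounds, Section 5 gives the estimator, and Section 6 concludes. All proofs are in the appendix.

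## 2 Related Work

**Computation.** Stratification by size is studied in [3, 13, 27]. ASSS [23] adds adaptive strata to the unstratified estimator GELS [16]. Its two goals motivate our definition of safety, but we use none of its theorems.

Adalina [17] improves the variance in linear space and shows that paired sampling [4] can hurt. EASE [18] minimizes the first-order error over sampling laws and over surrogates from a given class. Paired KernelSHAP is exact on quadratic games [20]. PolySHAP [6] explains this, and fits degree $d$ from about $n^d\log n$ samples. These works analyze or optimize particular families of estimators.

**Lower bounds.** The closest result is due to Uribarri and Matakos [24]. They show that *exact* Shapley values of all games of interaction order $d$ cost $\Theta(n^{\lceil d/2\rceil})$ evaluations, even adaptively. Their bound does not constrain approximation. We show that below the same thresholds a safe estimator obtains not even a partial gain, on any individual game.

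Our argument starts from the rank–trace inequality behind the Welch bound [26], which also appears in lower bounds for quadrature [10]. Its first step resembles the Godambe–Joshi bound [8]. The main new step is a stability argument that carries the bound from one order to all higher orders.

**Designs.** Randomized orthogonal arrays [9, 21], and the analysis of a design by its worst-case ratio to Monte Carlo variance [22], are classical. Our arrays combine known objects: elliptic quadrics [11], BCH codes [19], and Alon's triangle-free Cayley graphs [1] in their odd-cycle form [14].

## 3 Preliminaries

### 3.1 Shapley-like Values

Let $\mathcal N=\{1,\ldots,n\}$ with $n\ge3$, and let $v:2^{\mathcal N}\to\mathbb R$ be a game. Given a probability vector $(p_1,\ldots,p_n)$, the value $\phi_i$ is the mean of $v(S\cup\{i\})-v(S)$, where $S\subseteq\mathcal N\setminus\{i\}$ is uniform of size $k-1$ with probability $p_k$.

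Write $\mathrm E_k$ for the average over coalitions of size $k$, and $k^*=\min(k,n-k)$. For $|S|=k$ with $0<k<n$, define the unit vector
$$y(S)=\frac{\mathbf 1_S-(k/n)\mathbf 1}{\sqrt{k(n-k)/n}} .$$
Let $\theta(v)$ be $\phi$ with its mean subtracted from each coordinate. Collecting the coefficient of each $v(S)$ gives
$$\theta(v)=\sum_{k=1}^{n-1}d_k\,\mathrm E_k[v(S)y(S)],\qquad d_k=\Big(\frac{p_k}{k}+\frac{p_{k+1}}{n-k}\Big)\sqrt{nk(n-k)} .$$
We assume $d_k>0$, which holds for the three families above.

All our results concern $\theta$. It determines the ranking and all differences between players. For the Shapley value it determines $\phi$, given $v(\varnothing)$ and $v(\mathcal N)$. For other values the offset can be read from an added dummy player [16].

### 3.2 Interaction Orders within a Stratum

Let $H_j\subseteq(\mathbb R^n)^{\otimes j}$ consist of the symmetric tensors that vanish when two indices coincide and that sum to zero over each index. Let $P_j$ be the orthogonal projection onto $H_j$.

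For $0\le j\le n/2$, these spaces are absolutely irreducible and pairwise non-isomorphic representations of the symmetric group. Their dimensions are $D_j=\binom nj-\binom n{j-1}$ [5, 12].

For $|S|=k$ and $j\le k^*$, write $P_j\,y(S)^{\otimes j}=c_j(k)h_j(S)$, where $c_j(k)>0$ and $\|h_j(S)\|=1$. On size $k$, every game has a unique expansion
$$v=\sum_{j\le k^*}v_j,\qquad v_j(S)=\sqrt{D_j}\,\langle f_j(k),h_j(S)\rangle,\qquad f_j(k)\in H_j ,$$
and $\mathrm E_k[v^2]=\sum_j\|f_j(k)\|^2$. We set $f_j(k)=0$ for $j>k^*$.

We call $v_j$ the part of *order* $j$. It is a combination of products $(x_{a_1}-x_{b_1})\cdots(x_{a_j}-x_{b_j})$ over distinct players. The part $v_0$ is the mean on size $k$, and $\sigma_k^2=\sum_{j\ge1}\|f_j(k)\|^2$ is the variance on size $k$. We write $v_{\ge j}$ for the sum of the parts of order at least $j$.

### 3.3 Safe Estimators

An *allocation* is a vector of positive numbers $m_1,\ldots,m_{n-1}$ whose sum $m\ge 1$ is an integer.

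**Definition 3.1.** A *linear estimator* draws, independently of $v$, at most $m$ distinct coalitions $S_a$ and weights $w_a\in\mathbb R^n$. It returns $\hat\theta(v)=\sum_aw_av(S_a)$. We require that:

1. $\mathrm E\,\hat\theta(v)=\theta(v)$ for every game;
2. the law of the coalitions and weights is invariant under relabeling the players;
3. at most $m_k$ coalitions of size $k$ are drawn in expectation, and $\varnothing$ and $\mathcal N$ are not drawn.

Its variance is $\operatorname{Var}(v)=\mathrm E\|\hat\theta(v)-\theta(v)\|^2$.

The coalitions may be arbitrarily dependent, and each weight may depend on all of them. Repeated coalitions are merged. Condition 2 can always be met by shuffling the players first.

*Unstratified sampling* makes $m$ independent draws. Each draw picks size $k$ with probability $m_k/m$, picks a uniform $S$ of that size, and adds $(d_k/m_k)v(S)y(S)$ to the estimate. GELS is a self-normalized relative of this rule. Its variance is $B(v)-\|\theta(v)\|^2/m$, where
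$$B(v)=\sum_k\frac{d_k^2}{m_k}\,\mathrm E_k[v^2]=\sum_jB(v_j).$$
Stratifying by size and subtracting the exact stratum means gives $B(v_{\ge1})$, up to a relative error of $1/(n-1)$.

**Definition 3.2.** A linear estimator is *$\varepsilon$-safe* if $\operatorname{Var}(v)\le(1+\varepsilon)B(v)$ for every game $v$.

## 4 Limits of Safe Variance Reduction

A *stratum* is any set $\mathcal L$ of sizes. Its budget is $\mu=\sum_{k\in\mathcal L}m_k$. Throughout, $C_s$ denotes a sufficiently large constant that depends only on $s$.

**Theorem 4.1.** *Fix $s\ge1$. Let $\mathcal L$ be a stratum with budget $\mu$, such that $m_k\ge1/n$ and $k^*\ge\kappa$ for all $k\in\mathcal L$. Put*
$$\eta=\varepsilon+\frac{\mu}{n^s}+\frac1\kappa,\qquad \zeta=C_s\,\eta^{1/(2s+1)}\,(\ln nm)^{2s+1}.$$
*Every $\varepsilon$-safe estimator satisfies the following.*

*(i) If $v$ vanishes on sizes outside $\mathcal L$, then $\operatorname{Var}(v)\ge(1-\zeta)\,B(v_{\ge2s-1})$.*

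*(ii) For any $v$, let $v'$ equal $v_{\ge2s-1}$ on $\mathcal L$ and zero elsewhere. Then $\operatorname{Var}(v)\ge B(v')-3\sqrt\zeta\,B(v_{\ge2s-1})$.*

The estimator may be designed with full knowledge of $v$, subject to Definitions 3.1 and 3.2.

Take $s=2$ and a budget of at most $n^{2-\gamma}$ for fixed $\gamma>0$. Away from the extreme sizes, all interactions among three or more players keep their full unstratified variance. By Cauchy–Schwarz, that variance is at least Neyman's value $(\sum_kd_k\tau_k)^2/m$, where $\tau_k^2=\sum_{j\ge3}\|f_j(k)\|^2$ and the sum is over the sizes in $\mathcal L$.

The proof has two stages. Safety on two test games forces the tensors $h_s(S_a)$ of the sampled coalitions to be nearly orthonormal. Near-orthonormality then prevents cancellation at every order from $2s-1$ upward.

Paired sampling can double the variance, so it is not safe. For odd orders, a bound survives without safety.

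**Theorem 4.2.** *Suppose a linear estimator satisfies $\operatorname{Var}\le K\cdot B$ on all games, where $K\ge1$. Let $j=2s-1$ and $\kappa\ge4j^2$, and let $v$ vanish on sizes with $k^*<\kappa$. Then, for an absolute constant $C$,*
$$\operatorname{Var}(v_j)\ \ge\ \frac1m\Big\|\sum_kd_kf_j(k)\Big\|^2-C\Big(\frac{Kj^2}{\kappa}+\frac m{D_s}\Big)B(v_j).$$

Every linear estimator satisfies $\operatorname{Var}(v)=\sum_j\operatorname{Var}(v_j)$ (Appendix A), so these bounds add over $j$. If the $f_j(k)$ all point in one direction, the first term is exactly Neyman's variance for order $j$.

## 5 Safe Array-Stratified Sampling

### 5.1 Arrays

Let $X\subseteq\mathcal N$ contain each player independently with probability $t$. Every vector-valued function $\Psi(X)$ has an orthogonal expansion $\Psi=\sum_w\Psi_w$ by polynomial degree in the membership indicators. Norms of such functions are mean-square norms.

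**Definition 5.1.** A *$(q,s)$-array of density $t$* is a random list $X_1,\ldots,X_M$ whose law is invariant under relabeling. Each $X_a$ is distributed as $X$, and for every $\Psi$,
$$\mathrm E\Big\|\frac1M\sum_a\Psi(X_a)-\mathrm E\Psi\Big\|^2=\frac1M\sum_{w\ge1}\Gamma_w\|\Psi_w\|^2 .$$
Here $\Gamma_w\le C_s/q$ for $w\le2s+1$, and $\Gamma_w\le1+C_s/q$ for all $w$.

An orthogonal array of strength $2s+1$ meets the first condition. The second condition is what safety needs.

**Lemma 5.2.** *Let $q$ be a prime with $C_s\le q\le n^{1/3}$. A $(q,s)$-array of length $M\le M_0:=(2q)^{3s+4}n^s$ exists in two cases:*

- *$s=1$ and $t\in\{1/q,\ldots,(q-1)/q\}$;*
- *$s\ge1$ and $t=1/2$.*

### 5.2 The Algorithm

Partition the sizes into strata $\mathcal L_\ell$ with budgets $\mu_\ell$. Give each stratum a density $t_\ell$ allowed by Lemma 5.2. Call a stratum *full* if $\mu_\ell\ge qM_0$.

**Algorithm 1: SASS.**

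1. For each size $k$, average $v$ over $\lfloor m_k/q\rfloor$ independent uniform coalitions. Call the result $\bar v_k$.
2. For each full stratum, draw $\lfloor(1-1/q)\mu_\ell/M\rfloor$ independent arrays of density $t_\ell$ and length $M$. For every other stratum, draw $\lfloor(1-1/q)\mu_\ell\rfloor$ independent sets of density $t_\ell$.
3. For each set $X$ of stratum $\ell$, independently pick $k\in\mathcal L_\ell$ with probability $m_k/\mu_\ell$. Add or delete uniformly random players until $X$ becomes a set $S$ of size $k$. Record
$$\psi=\mu_\ell\,\frac{d_k}{m_k}\,\big(v(S)-\bar v_k\big)\,y(S).$$
4. Average the records within each stratum, and return the sum of these averages.

Step 3 keeps only part of the balance of the array. For $k\in\mathcal L_\ell$, the part kept is measured by
$$r_k=\min(o_k,1/o_k)^{1/2},\qquad o_k=\frac{k(1-t_\ell)}{(n-k)t_\ell}.$$

**Theorem 5.3.** *Let $q$ be as in Lemma 5.2, and suppose $m_k\ge q^2$ for all $k$. Then SASS is a $(C_s/q)$-safe linear estimator. For every game,*
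$$\operatorname{Var}(v)\le\Big(1+\frac{C_s}q\Big)B(v_{\ge1})-\sum_{\ell\text{ full}}\frac1{\mu_\ell}\sum_{j=1}^{2s}\Big\|\sum_{k\in\mathcal L_\ell}r_k^{\,j+1}d_kf_j(k)\Big\|^2 .$$

### 5.3 Theoretical Analysis

Define the *normalized coefficients* $g_j(k)=d_kf_j(k)/m_k$, so that $B(v_j)=\sum_km_k\|g_j(k)\|^2$. If $g_j$ is constant on a full stratum and $r_k$ is close to $1$ there, Theorem 5.3 subtracts almost all of that stratum's order-$j$ variance.

**Corollary 5.4.** *Fix $j\ge1$, $\beta>0$ and $c\in(0,1/2)$, and put $s=\lceil j/2\rceil$. There are constants $C<C'$ for which the following holds as $n\to\infty$. Let $m\le n^\beta$ and $\min_km_k\ge(\ln n)^{C'}$. Let $\mathcal L\subseteq[cn,(1-c)n]$ have budget $\mu$, and consider games of pure order $j$ supported on $\mathcal L$.*

*(i) If $\mu\le n^s/(\ln n)^C$, every $(\ln n)^{-C}$-safe estimator has $\operatorname{Var}(v)\ge(1-o(1))B(v)$ on all these games.*

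*(ii) If $\mu\ge n^s(\ln n)^{C'}$, some $(\ln n)^{-C}$-safe estimator has $\operatorname{Var}(v)\le(1-c^{j+1}+o(1))B(v)$ whenever $g_j$ is constant on $\mathcal L$.*

Up to logarithmic factors, a budget of $m$ therefore supports $m/n$ strata for main effects and pairs, $m/n^2$ strata for orders three and four, and so on.

Call a game *$A$-regular* if $d_k\sigma_k/m_k\le A$ for all $k$, and
$$\sum_k\|g_j(k+1)-g_j(k)\|\le A\ln n\qquad\text{for }1\le j\le2s .$$
The stratified variance $B(v_{\ge1})$ of such a game is at most $mA^2$. No smoothness is assumed for the stratum means or for orders above $2s$.

**Theorem 5.5.** *Fix $s\ge1$ and $\gamma\in(0,1/2)$. Let $n\to\infty$ with $n^{s+\gamma}\le m\le n^{s+1-\gamma}$ and $\min_km_k\ge n^{\gamma/2}$. Assume one of the following:*

*(a) $s=1$, and the sizes with $k^*<n/\ln n$ receive $o(m)$ samples;*

*(b) all but $o(m)$ samples go to sizes $n/2\pm o(n)$.*

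*Then there is $c>0$ such that, uniformly over $A$-regular games,*
$$\inf_{n^{-c}\text{-safe estimators}}\operatorname{Var}(v)=B(v_{\ge2s+1})+o(mA^2).$$
*One instance of SASS, chosen independently of $v$, attains this bound.*

For the Shapley value, $d_k=\sqrt{n/(k(n-k))}$ and $D=\sum_kd_k\sim\pi\sqrt n$. The allocation $m_k=md_k/D$ satisfies (a). Suppose that $\sigma_k\le1$ and that $f_1,f_2$ have total variation at most $\ln n$. Then the minimum is
$$\frac Dm\sum_kd_k\tau_k^2+o(n/m).$$
For the Banzhaf value, proportional allocation with a floor of $n^{\gamma/2}$ satisfies (b), so the theorem applies for every $s$.

## 6 Conclusions

For safe linear estimators, the budget of a stratum decides which interaction orders can be reduced. The thresholds are the powers of $n$, and the obstruction holds on each game separately.

Three limitations remain. First, the lower bounds do not cover biased or nonlinear estimators, sampling that adapts to observed utilities, or the most extreme sizes. Second, for $s\ge2$ and sizes far from $n/2$ we remove only part of the low-order variance. Arrays of arbitrary density would close this gap. Third, the constants in SASS are large, and we make no empirical claims.

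## Appendix A. Basic Tools

Norms of matrices and tensors are Euclidean. Constants in $O(\cdot)$ depend only on $s$ unless stated otherwise.

**Schur's lemma.** Let $(Z,Z')\in H_j\times H_{j'}$ have a law invariant under relabeling. Then $\mathrm E[ZZ'^\top]=0$ for $j\ne j'$, and $\mathrm E[ZZ'^\top]=(\mathrm E\langle Z,Z'\rangle/D_j)\,I$ for $j=j'$. The same holds with an invariant scalar weight inside the expectations. In particular, $\mathrm E_k[h_jh_j^\top]=I/D_j$.

**Vector-valued games.** If $u$ takes values in a Euclidean space, put $\hat\theta(u)=\sum_aw_a\otimes u(S_a)$. Extend $\theta$ coordinatewise, and sum $\operatorname{Var}$ and $B$ over coordinates. Safety then applies to $u$, and $\operatorname{Var}(u)$ depends only on the inner products $\langle u(S),u(T)\rangle$.

For a uniform permutation $\pi$, Schur's lemma gives
$$\mathrm E\,v(\pi S)v(\pi T)=\sum_j\langle f_j(|S|),f_j(|T|)\rangle\,\langle h_j(S),h_j(T)\rangle .$$
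The variance is a quadratic form that is invariant under relabeling. Hence
$$\operatorname{Var}(v)=\sum_j\operatorname{Var}(v_j),\qquad \operatorname{Var}(v_j)=\operatorname{Var}(h_j\otimes f_j).\tag{1}$$

**Lemma A.1.** *Let $|S|=k$, $y=y(S)$ and $1\le j\le k^*$.*

*(i) For $0\le r\le j$, we have $c_j^2/c_{j-r}^2\ge1-2rj/k^*$. In particular, $c_j^2\ge1-2j^2/k^*$ and $\|y^{\otimes j}-h_j\|\le2j/\sqrt{k^*}$.*

*(ii) For $w\in\mathbb R^n$, we have $\langle w\otimes y^{\otimes(j-1)},h_j\rangle=c_j\langle w,y\rangle$.*

*(iii) If $j'=j-2s+1\ge0$, then $P_j\big(y^{\otimes(s-1)}\otimes h_s\otimes h_{j'}\big)=b_kh_j$, where $b_k=c_j/(c_sc_{j'})\le1$.*

*Proof.* Let $Z\in H_j$ be the symmetrization of $\bigotimes_{l\le j}(e_{2l-1}-e_{2l})$, so $\|Z\|^2=2^j/j!$. Write $(k)_j$ for a falling factorial. Computing $\mathrm E_k\langle Z,y^{\otimes j}\rangle^2$ by Schur's lemma and then directly gives
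$$\frac{c_j^2\|Z\|^2}{D_j}=\Big(\frac n{k(n-k)}\Big)^j\,\frac{2^j(k)_j(n-k)_j}{(n)_{2j}} .$$
Therefore, for $i<k^*$,
$$\frac{c_{i+1}^2}{c_i^2}=\frac{n(n-i+1)}{(n-2i)(n-2i+1)}\Big(1-\frac ik\Big)\Big(1-\frac i{n-k}\Big)\ge1-\frac{2i}{k^*}.$$
This gives (i), since $c_0=1$ and $\|y^{\otimes j}-h_j\|^2=2-2c_j$.

For (ii), contract $h_j$ with $j-1$ copies of $y$. The resulting vector sums to zero and is constant on $S$ and on its complement. It is thus a multiple of $y$, and the multiple is $\langle y^{\otimes j},h_j\rangle=c_j$.

Part (iii) follows from $H_j\subseteq(\mathbb R^n)^{\otimes(s-1)}\otimes H_s\otimes H_{j'}$. ∎

**Lemma A.2.** *If $u$ has $h_s$ as a tensor factor and is supported on sizes of total budget $\nu$, then $\|\theta(u)\|^2\le\nu B(u)/D_s$.*

*Proof.* The coordinates of $\sqrt{D_s}\,h_s$ are orthonormal on each size. Bessel's inequality gives $\|\mathrm E_k[y\otimes u]\|^2\le\mathrm E_k\|u\|^2/D_s$. Sum over $k$ with the triangle inequality, and apply Cauchy–Schwarz with weights $m_k$. ∎

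**Lemma A.3.** *Let $n\ge 3$ and $\delta>0$. Let $S,T$ have sizes $k,l$ with $j\le k^*,l^*\le j/\delta$. If $|\langle y(S),y(T)\rangle|\le\delta/(20\ln n)$, then*
$$|\langle h_j(S),h_j(T)\rangle|\le(n+1)^3e^{-j/6}.$$

*Proof.* For a uniform $T'$ of size $l$, we have $\mathrm E\langle h_j(S),h_j(T')\rangle^2=1/D_j\le(n+1)2^{-j}$. The inner product depends only on $|S\cap T'|$.

Let $P$ be the $2\times2$ table of the proportions of players in and out of $S$ and $T$. Let $Q$ be the product of its marginals, and put $I=\sum P\ln(P/Q)$. The standard entropy bounds for multinomial coefficients give
$$\Pr\big(|S\cap T'|=|S\cap T|\big)\ge(n+1)^{-4}e^{-nI}.$$

At most two cells have $P>Q$. In each of them,
$$P-Q\le|\langle y(S),y(T)\rangle|\frac{\sqrt{k^*l^*}}n\qquad\text{and}\qquad P\ln\frac PQ\le(P-Q)(1+2\ln n).$$
Thus $nI\le0.3j$, and $\langle h_j(S),h_j(T)\rangle^2\le(n+1)^5e^{0.3j}2^{-j}$. ∎

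## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

Put $\Lambda=\ln(nm)$ and $\delta=\eta^{1/(2s+1)}$. We may assume $\zeta<1$, so that $\delta\Lambda^{2s+1}<1/C_s$. In particular $\kappa$ and $n$ are large, and $\mu/D_s=O(\eta)$.

Fix a subset $\mathcal C\subseteq\mathcal L$ with budget $\nu$. In Steps 1–4, the indices $a,b$ range over the sampled coalitions with size in $\mathcal C$, and all games vanish outside $\mathcal C$. Let $R$ be the number of these coalitions, so $\mathrm ER\le\nu$. Write
$$k_a=|S_a|,\qquad y_a=y(S_a),\qquad z_a=(m_{k_a}/d_{k_a})\,w_a .$$

For any function $\chi$, apply unbiasedness to the game $\chi(k)(m_k/d_k)y(S)$ and take the trace. This gives
$$\mathrm E\sum_a\chi(k_a)\langle z_a,y_a\rangle=\sum_{k\in\mathcal C}m_k\chi(k).\tag{2}$$
By safety and Lemma A.2, every $u$ with a tensor factor $h_s$ satisfies
$$\mathrm E\|\hat\theta(u)\|^2\le(1+O(\eta))B(u).\tag{3}$$

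**Step 1: the weights are nearly those of unstratified sampling.** Apply (3) to $u(S)=(m_k/d_k)\,h_s(S)\otimes e_S$, where the $e_S$ are orthonormal. We get $\mathrm E\sum_a\|z_a\|^2\le(1+O(\eta))\nu$. With (2) and $\mathrm ER\le\nu$, this yields
$$\mathrm E\sum_a\|z_a-y_a\|^2=O(\eta)\nu.\tag{4}$$

**Step 2: the sampled tensors are nearly orthonormal.** Let $U$ and $V$ be the matrices with columns
$$U_a=z_a\otimes y_a^{\otimes(s-1)},\qquad V_a=h_s(S_a).$$
Enlarge the ambient space, if necessary, to have dimension at least $R$. By (4) and Lemma A.1(i), $\mathrm E\|U-V\|^2=O(\eta)\nu$.

The matrix $W=UV^\top$ equals $\hat\theta(u)$ for $u=(m_k/d_k)\,y^{\otimes(s-1)}\otimes h_s$. By (3), $\mathrm E\|W\|^2\le(1+O(\eta))\nu$. By Lemma A.1(ii) and (2),
$$\mathrm E\operatorname{tr}W=\sum_{k\in\mathcal C}m_kc_s(k)\ge(1-O(\eta))\nu .$$

Take a singular value decomposition $V=\sum_{i\le R}\lambda_i\xi_i\xi_i'^\top$. Put $W_i=\xi_i^\top W\xi_i$ and $\epsilon_i=\xi_i^\top(U-V)\xi_i'$. Then $\operatorname{tr}W=\sum_iW_i$, so
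$$\mathrm E\sum_i(W_i-1)^2\le\mathrm E\big[\|W\|^2-2\operatorname{tr}W+R\big]=O(\eta)\nu .$$
Also $\sum_i\epsilon_i^2\le\|U-V\|^2$ and $W_i=\lambda_i^2+\lambda_i\epsilon_i$. Therefore
$$|\lambda_i-1|=\frac{|W_i-1-\lambda_i\epsilon_i|}{\lambda_i+1}\le|W_i-1|+|\epsilon_i| .$$

The matrix $Q=\sum_i\xi_i\xi_i'^\top$ has orthonormal columns $Q_a$, and $\|V-Q\|^2=\sum_i(\lambda_i-1)^2$. With $F=V-Q$ and $G=U-Q$, we conclude that
$$\mathrm E\|F\|^2+\mathrm E\|G\|^2=O(\eta)\nu.\tag{5}$$

Now fix $j\ge2s-1$ and coefficients $f(k)\in H_j$ such that $\alpha_k:=d_k\|f(k)\|/m_k\in[1,2]$ on $\mathcal C$. Put
$$B_0=B(h_j\otimes f)=\sum_{k\in\mathcal C}m_k\alpha_k^2\in[\nu,4\nu].$$
Steps 3 and 4 prove, in two cases, that
$$\operatorname{Var}(h_j\otimes f)\ge\big(1-O(\delta\Lambda^{2s})\big)B_0.\tag{6}$$

**Step 3: the case $j\le\delta k^*$ for all $k\in\mathcal C$.** Let $j'=j-2s+1$, and take $b_k$ from Lemma A.1(iii). By Lemma A.1(i), $b_k^2\ge1-4s\delta\ge1/2$. Define
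$$u=b_k^{-1}\,y^{\otimes(s-1)}\otimes h_s\otimes h_{j'}\otimes f(k).$$
Then $T:=\hat\theta(u)=\sum_aU_a\otimes V_a\otimes Y_a$, where $\|Y_a\|=\alpha_{k_a}/b_{k_a}\le3$.

We compare $T$ with $T_0=\sum_aQ_a\otimes Q_a\otimes Y_a$, which satisfies $\mathrm E\|T_0\|^2\le B(u)$. Substituting $U_a=Q_a+G_a$ and $V_a=Q_a+F_a$ gives the identity
$$\langle T,T_0\rangle=\sum_a\|Y_a\|^2\big(\langle U_a,V_a\rangle-\langle G_a,F_a\rangle\big)+\sum_{a,b}\langle G_a,Q_b\rangle\langle F_a,Q_b\rangle\langle Y_a,Y_b\rangle .$$
By Cauchy–Schwarz and Bessel's inequality, the terms involving $G$ and $F$ total at most $18\|G\|\|F\|$ in absolute value. So (2), (5) and Lemma A.1(ii) give
$$\mathrm E\langle T,T_0\rangle\ge(1-O(\eta))B(u).$$
Since $\|T\|^2\ge2\langle T,T_0\rangle-\|T_0\|^2$, Lemma A.2 now yields $\operatorname{Var}(u)\ge(1-O(\eta))B(u)$.

By Lemma A.1(iii), $u=h_j\otimes f+u'$, and the two summands take values in orthogonal subspaces. Their variances therefore add. Moreover, $B(u)\ge B_0$ and $B(u')=O(\delta)B_0$. Safety gives $\operatorname{Var}(u')=O(\delta)B_0$, and (6) follows.

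**Step 4: the case $j>\delta k^*$ for all $k\in\mathcal C$.** Put $\rho=\delta/(20\ln n)$ and $\tau=\rho^s/4$. Call $b$ *isolated* if $|\langle y_a,y_b\rangle|\le\rho$ for all $a\ne b$.

Lemma A.1(i) gives
$$\big|\langle y_a,y_b\rangle^s-\langle V_a,V_b\rangle\big|\le4s\sqrt\eta\le2\tau,$$
where the last step uses $\delta\Lambda^{2s}<1/C_s$. If $b$ is not isolated, then some $a\ne b$ satisfies
$$2\tau\le|\langle V_a,V_b\rangle|\le|\langle F_a,Q_b\rangle|+\|F_b\| .$$
Hence at most $2\|F\|^2/\tau^2$ indices are not isolated. By (5), their expected number is $O(\delta\Lambda^{2s})\nu$.

Write $\hat\theta(h_j\otimes f)=\sum_aT_a$, where $\|T_a\|=\alpha_{k_a}\|z_a\|$. If $a\ne b$ and one of them is isolated, Lemma A.3 gives
$$|\langle T_a,T_b\rangle|\le\omega\|T_a\|\|T_b\|,\qquad\omega=(n+1)^3e^{-j/6}.$$
We have $j>\delta\kappa\ge\delta^{-2}\ge C_s\Lambda^3/\delta$, so $m\omega\le\delta$. Discarding the squared norm of the sum over non-isolated indices, and using $R\le m$, we obtain
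$$\Big\|\sum_aT_a\Big\|^2\ge\sum_{a\text{ isolated}}\|T_a\|^2-4\delta\sum_a\|z_a\|^2 .$$

Since $\|z_a\|^2\ge2\langle z_a,y_a\rangle-1$, identity (2) gives $\mathrm E\sum_a\|T_a\|^2\ge B_0$. Also $\|T_a\|^2\le8+8\|z_a-y_a\|^2$. By (4), the non-isolated indices contribute $O(\delta\Lambda^{2s})\nu$ to that sum in expectation. Finally, $\theta(h_j\otimes f)=0$ because $j\ge2$. This proves (6).

**Step 5: arbitrary coefficients.** By safety, the quadratic form $\mathcal P=(1+\varepsilon)B-\operatorname{Var}$ is positive semidefinite. Let $v_j$ be supported on $\mathcal L$, with $j\ge2s-1$ and $B(v_j)=1$. Define $\alpha_k$ from $f_j$ as above.

The sizes with $m_k\alpha_k^2<n^{-2}$ form one piece, on which $\mathcal P\le2/n\le\eta$. On the remaining sizes, $1/(n^2m)\le\alpha_k^2\le n$. Split these sizes by the dyadic range of $\alpha_k$, and by whether $j\le\delta k^*$. This produces $O(\Lambda)$ pieces.

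After rescaling, (1) and (6) give $\mathcal P\le O(\delta\Lambda^{2s})B$ on each of these pieces. Because $\sqrt{\mathcal P}$ is a seminorm, Cauchy–Schwarz gives
$$\mathcal P(v_j)=O(\delta\Lambda^{2s+1})\le\zeta .$$
Summing over $j$ with (1) yields $\mathcal P(v')\le\zeta B(v')$, which proves (i).

For (ii), write $v_{\ge2s-1}=v'+v''$. The two parts are orthogonal for $B$, and $\mathcal P(v'')\le2B(v'')$. By (1) and Cauchy–Schwarz for $\mathcal P$,
$$\operatorname{Var}(v)\ge\operatorname{Var}(v')-2|\mathcal P(v',v'')|\ge(1-\zeta)B(v')-2\sqrt{2\zeta B(v')B(v'')} .$$
The right side is at least $B(v')-3\sqrt\zeta\,B(v_{\ge2s-1})$. ∎

### B.2 Proof of Theorem 4.2

Constants here are absolute. Let $e$ be a unit vector along $\sum_kd_kf_j(k)$, and put $\varphi_k=\langle e,f_j(k)\rangle$. By (1), $\operatorname{Var}(v_j)\ge\operatorname{Var}(\varphi h_j)$.

Take $u=\varphi_kb_k^{-1}\,y^{\otimes(s-1)}\otimes h_s$. By Lemma A.1, both $b_k$ and $c_s(k)$ equal $1-O(j^2/\kappa)$, and $b_k^2\ge1/2$.

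Viewed as a square matrix, $W=\hat\theta(u)$ has rank at most $m$. By unbiasedness, $\mathrm E\operatorname{tr}W=\sum_kd_k\varphi_kc_s(k)/b_k$. Use $\|W\|^2\ge(\operatorname{tr}W)^2/m$, Jensen's inequality and $(\sum_kd_k|\varphi_k|)^2\le mB(v_j)$ to get
$$\mathrm E\|W\|^2\ge\frac1m\Big(\sum_kd_k\varphi_k\Big)^2-O(j^2/\kappa)B(v_j).$$

Lemma A.2 bounds $\|\theta(u)\|^2$ by $2mB(v_j)/D_s$. As in Step 3, $u=\varphi h_j+u'$ with orthogonal summands, and $\operatorname{Var}(u')=O(Kj^2/\kappa)B(v_j)$. Subtracting these two terms proves the claim. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Lemma 5.2

Let $\mathbb F$ be a prime field, and let $\mathcal A\subset\mathbb F$ have density $t$. Draw exchangeable vectors $u_1,\ldots,u_n\in\mathbb F^r$ and independent uniform shifts $\sigma_i\in\mathbb F$. For $a\in\mathbb F^r$, put
$$X_a=\{i:\langle a,u_i\rangle+\sigma_i\in\mathcal A\},\qquad M=|\mathbb F|^r .$$

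Expand a function of the symbols $\langle a,u_i\rangle+\sigma_i$ in the characters of $\mathbb F^n$. The character indexed by $\lambda$ survives averaging over $a$ exactly when $\sum_i\lambda_iu_i=0$. The shifts make different characters orthogonal. Moreover, $\Psi_w$ involves only indices $\lambda$ with $w$ nonzero entries.

In both constructions below, the joint law of the $u_i$ is unchanged when they are multiplied by nonzero scalars. Definition 5.1 then holds with
$$\Gamma_w=M\Pr(u_1+\cdots+u_w=0).$$
We take $u_i=(u_i',u_i'')$ with the two families independent. Then $\Gamma_w=\Gamma_w'\Gamma_w''$, where each factor is defined in the same way on its own space.

**Case $s=1$, $\mathbb F=\mathbb F_q$.** Let $r'$ be minimal with $q^{r'}\ge q^2n$. Choose $n$ distinct random points of the projective space of $\mathbb F_q^{r'}$, and let the $u_i'$ be random nonzero representatives. Then $\Gamma_1'=\Gamma_2'=0$. Given the other vectors, $u_w'$ is uniform on at least $q^{r'}(1-1/q)$ values. Hence $\Gamma_w'\le q/(q-1)$ for all $w$.

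An elliptic quadric in $\mathrm{PG}(3,q)$ has $q^2+1$ points, no three of them collinear. Exactly $q^2+1$ planes meet it in one point, and every other plane meets it in $q+1$ points [11]. Let the $u_i''$ be independent uniform nonzero vectors of $\mathbb F_q^4$ lying over this quadric.

Three such vectors can sum to zero only if they lie over the same point. Therefore
$$\Gamma_3''=\frac{q^4}{(q^2+1)^2}\cdot\frac{q-2}{(q-1)^2}\le\frac1q .$$

At a nonzero frequency whose plane meets the quadric in $N$ points, the Fourier coefficient of $u_i''$ is $\big(qN/(q^2+1)-1\big)/(q-1)$. Its modulus is at most $1/(q-1)$ for $(q-1)(q^2+1)$ frequencies, and it equals $1/(q^2+1)$ for the other nonzero frequencies. The number $\Gamma_w''$ is the sum of the $w$-th powers of all Fourier coefficients. Thus $\Gamma_w''\le1+O(1/q)$ for $w\ge4$. The length is $M=q^{r'+4}\le q^7n$.

**Case $t=1/2$, $\mathbb F=\mathbb F_2$.** For $x$ in a finite field $\mathbb K$ of characteristic two, put $\gamma_r(x)=(x,x^3,\ldots,x^{2r-1})$. We use two classical facts.

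- The sum of $\gamma_r$ over a nonempty set of at most $2r$ nonzero elements is nonzero. This is the BCH bound [19].
- If $P$ has odd degree $D$, then $\big|\sum_{x\in\mathbb K}(-1)^{\operatorname{Tr}P(x)}\big|\le(D-1)\sqrt{|\mathbb K|}$ [2].

Choose $\mathbb K$ with $qn\le|\mathbb K|<2qn$. Let $u_i'=\gamma_s(x_i)$ for distinct random nonzero $x_i$. Then $\Gamma_w'=0$ for $1\le w\le2s$.

For $w>2s$, condition on all but $2s+1$ of $x_1,\ldots,x_w$. The law of the remaining ones is at most $(1-1/q)^{-(2s+1)}$ times the uniform law on $\mathbb K^{2s+1}$. Fourier inversion and the second fact give
$$\Gamma_w'\le(1+O(1/q))\Big(1+|\mathbb K|^s\big(2s/\sqrt{|\mathbb K|}\big)^{2s+1}\Big)=1+O(1/q).$$

For the second family we follow [1, 14]. Choose a field $\mathbb K'$ of characteristic two with $q\le|\mathbb K'|<2q$. Split it into $\mathcal W_b=\{x:\operatorname{Tr}x^{4s+3}=b\}$ for $b=0,1$. Let
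$$u_i''=\gamma_{2s+1}(x)+\gamma_{2s+1}(x'),$$
where $x\in\mathcal W_0$ and $x'\in\mathcal W_1$ are uniform, and all choices are independent.

In a sum of $2s+1$ such vectors, some element of $\mathcal W_1$ occurs an odd number of times. That element is nonzero, because $0\in\mathcal W_0$. At most $4s+2$ elements occur in all, so the BCH bound gives $\Gamma_{2s+1}''=0$.

The indicator of $\mathcal W_b$ is $\frac12\big(1\pm(-1)^{\operatorname{Tr}x^{4s+3}}\big)$. By the second fact, $|\mathcal W_b|\ge|\mathbb K'|/3$, and each summand of $u_i''$ has nontrivial Fourier coefficients $O(q^{-1/2})$. Those of $u_i''$ are therefore $O(1/q)$. For $w\ge2s+2$, it follows that
$$\Gamma_w''\le1+(2q)^{2s+1}\,O(1/q)^{2s+2}=1+O(1/q).$$
The length is $M\le(2q)^{3s+1}n^s$. ∎

### C.2 Proof of Theorem 5.3

SASS is linear, is invariant under relabeling, and respects the allocation. Given $k$, the set $S$ is uniform of size $k$. Since $\mathrm E_k[y]=0$, the estimator is unbiased conditionally on Step 1 of the algorithm.

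**The algorithm without Step 1.** First set $\bar v_k=0$. Fix a stratum with budget $\mu$ and density $t$, and let $B_\ell$ be its share of $B$. The number of records lies between $(1-2/q)\mu$ and $\mu$, and $\mathrm E\|\psi\|^2=\mu B_\ell(v)$. A stratum that is not full thus contributes at most $(1+O(1/q))B_\ell(v)$.

For a full stratum, put $\Psi(X)=\mathrm E[\psi\mid X]$. The records are independent given the sets $X$. So the average over one array has variance
$$\frac1M\Big(\mathrm E\|\psi-\Psi\|^2+\sum_{w\ge1}\Gamma_w\|\Psi_w\|^2\Big)\le\frac1M\Big((1+O(1/q))\,\mathrm E\|\psi\|^2-\|\Psi_{\le2s+1}\|^2\Big).$$
The stratum therefore contributes at most
$$(1+O(1/q))B_\ell(v)-\|\Psi_{\le2s+1}\|^2/\mu.\tag{7}$$

**A lower bound on $\|\Psi_{\le2s+1}\|$.** Define
$$\xi=\frac{\mathbf 1_X-t\mathbf 1}{\sqrt{nt(1-t)}},\qquad F_j=\sum_{k\in\mathcal L_\ell}r_k^{\,j+1}d_kf_j(k),\qquad \Pi=\xi\sum_{j=1}^{2s}\sqrt{D_j}\,\langle F_j,\xi^{\otimes j}\rangle .$$
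The polynomial $\Pi$ has degree at most $2s+1$, so
$$\|\Psi_{\le2s+1}\|^2\ge2\,\mathrm E\langle\psi,\Pi\rangle-\mathrm E\|\Pi\|^2 .$$
Schur's lemma gives
$$\mathrm E\|\Pi\|^2\le\sum_j\|F_j\|^2\,\mathrm E\|\xi\|^{2j+2},$$
$$\mathrm E\langle\psi,\Pi\rangle=\sum_{j,k}d_k\langle f_j(k),F_j\rangle\,\mathrm E\big[\langle y,\xi\rangle\langle h_j(S),\xi^{\otimes j}\rangle\,\big|\,k\big].$$

Let $\Delta=\big||X|-tn\big|/(n\min(t,1-t))$. For each fixed $p$, binomial moment bounds give $\mathrm E\Delta^p=O((q/n)^{p/2})$. Also $\sqrt{q/n}\le1/q$. A direct computation shows $\|\xi\|^2\le1+\Delta$, so $\mathrm E\|\xi\|^{2j+2}\le1+O(1/q)$.

Because $S$ and $X$ are nested, $\langle y,\xi\rangle=\Phi(|X|)$, where
$$\Phi(x)=\frac{\min(k,x)-kx/n}{\sqrt{k(n-k)t(1-t)}} .$$
This function is concave and nonnegative on $[0,n]$, and $\Phi(tn)=r_k$. Hence $|\langle y,\xi\rangle-r_k|\le r_k\Delta$.

By Lemma A.1(i), for $j\le k^*$,
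$$\langle h_j(S),\xi^{\otimes j}\rangle=\langle y,\xi\rangle^j+O\big(\|\xi\|^j/\sqrt{k^*}\big).$$
Since $r_k^2\le2qk^*/n$, the conditional expectation above equals $r_k^{\,j+1}+O(1/q)$.

Finally, $\|F_j\|\le\sum_kd_k\|f_j(k)\|\le(\mu B_\ell(v_j))^{1/2}$. Combining these estimates gives
$$\|\Psi_{\le2s+1}\|^2\ge\sum_{j=1}^{2s}\|F_j\|^2-O(1/q)\,\mu B_\ell(v).$$
Insert this in (7) and add over the independent strata. This proves the stated bound for the algorithm without Step 1, with $B(v)$ in place of $B(v_{\ge1})$.

**Restoring Step 1.** Conditionally on Step 1, that algorithm is applied to $v_{\ge1}+(v_0-\bar v)$. The second summand has order $0$, and
$$\mathrm E\,B(v_0-\bar v)=\sum_k\frac{d_k^2\sigma_k^2}{m_k\lfloor m_k/q\rfloor}\le\frac{B(v_{\ge1})}q .$$
This gives the bound in the theorem. Safety follows because $B(v_{\ge1})\le B(v)$. ∎

### C.3 Proof of Corollary 5.4

For (i), take $C>(2s+1)^2$. Then $\zeta=o(1)$ in Theorem 4.1.

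For (ii), run SASS with $\mathcal L$ as one stratum, $t=1/2$, and a prime $q$ of order $(\ln n)^{C+1}$. For large $C'$, the stratum is full and $m_k\ge q^2$ for all $k$. On $\mathcal L$ we have $r_k^2=k^*/(n-k^*)\ge c$. Theorem 5.3 therefore subtracts at least $c^{j+1}\mu\|g_j\|^2=c^{j+1}B(v)$. ∎

### C.4 Proof of Theorem 5.5

**Lower bound.** Apply Theorem 4.1(ii) with $s+1$ in place of $s$ and $\mathcal L=\{k:k^*\ge n/\ln n\}$. Then $\eta$ is polynomially small, so $\zeta=o(1)$. Under either (a) or (b), the omitted sizes receive $o(m)$ samples. They contribute $o(mA^2)$ to $B(v_{\ge2s+1})$, and $B(v_{\ge2s+1})\le mA^2$. Thus
$$\operatorname{Var}(v)\ge B(v_{\ge2s+1})-o(mA^2).$$

**Upper bound.** Take a prime $q$ of order $n^{2c}$. Choose $c$ small enough that $q\le n^{1/3}$, $q^2\le n^{\gamma/2}$ and $q^3M_0\le m$. Then SASS is $n^{-c}$-safe for large $n$.

Cut the sizes greedily into $O(q)$ intervals of length at most $n/q$, each of which is a single size or has budget at most $m/q$. The intervals that are not full have total budget $O(m/q)$.

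Under (a), let $t_\ell$ be the allowed density for which $nt_\ell$ is nearest to the midpoint of the interval. Under (b), let $t_\ell=1/2$. In both cases $\sum_km_k(1-r_k)=o(m)$. Since $\|g_j(k)\|\le A$, replacing every $r_k$ by $1$ changes the subtracted term in Theorem 5.3 by $o(mA^2)$. So does adding the intervals that are not full.

After these changes, the subtracted term is $\sum_{\ell,j}\mu_\ell\|\bar g_{\ell,j}\|^2$, where $\bar g_{\ell,j}$ is the $m_k$-weighted mean of $g_j$ on $\mathcal L_\ell$. For each $1\le j\le2s$,
$$B(v_j)-\sum_\ell\mu_\ell\|\bar g_{\ell,j}\|^2=\sum_\ell\sum_{k\in\mathcal L_\ell}m_k\|g_j(k)-\bar g_{\ell,j}\|^2\le\frac mq(A\ln n)^2 .$$
Here single sizes contribute zero, and the oscillations of $g_j$ on the other intervals sum to at most $A\ln n$. Hence
$$\operatorname{Var}(v)\le B(v_{\ge1})-\sum_{j=1}^{2s}B(v_j)+o(mA^2)=B(v_{\ge2s+1})+o(mA^2).\qquad∎$$

**The numbers in Example 1.1.** The term of order $j$ has
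$$\|f_j(k)\|^2=\frac{2^j(k)_j(n-k)_j}{(n)_{2j}} .$$
Its coefficient has a fixed direction and a unimodal norm, so the game is $(D/m)$-regular for large $n$. Under the weights $d_k/D$, the ratio $t=k/n$ converges to the arcsine law. Under that law, the means of $(2t(1-t))^j$ for $j=0,1,2,3$ are $1$, $1/4$, $3/32$ and $5/128$. Multiplying by $D^2/m\sim\pi^2n/m$ gives the stated values.
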